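# A CLASSIFICATION OF THE CONVERGENT ORDERS OF THE BLOCK GAUSS–SEIDEL METHOD FOR A CLASS OF COMPLEX SYMMETRIC LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the orders in which the block Gauss–Seidel method solves every system $(W+\mathrm iT)x=b$ with real symmetric positive definite $W$ and $T$. An order is any prescribed sequence of $m$ block indices, with immediate repetitions deleted. The method converges linearly for all such matrices, of all sizes and with all partitions into $m$ blocks, if and only if the order completes sweeps at a positive rate and its limiting word frequencies are reflection positive. When reflection positivity fails, the error grows exponentially along a subsequence for some matrix of the class. Consequently, for $m\ge3$, every periodic order and random reshuffling fail on some matrix, while an irreducible Markov order succeeds on all of them exactly when it is reversible. For stationary reflection positive orders we compare the mean-square rate with that of the real problem obtained by Euler preconditioning. We also prove semi-convergence for consistent singular systems with nested null spaces and non-singular diagonal blocks.

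**Mathematics Subject Classification.** 65F10, 65N55, 60G10, 37H15.

**Keywords and phrases.** Complex symmetric linear systems, Gauss–Seidel method, Euler preconditioning, reflection positivity, semi-convergence.

## 1. Introduction

Consider the linear system

$$Ax\equiv(W+\mathrm iT)x=b,\tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric positive semi-definite and $b\in\mathbb C^n$. Such systems describe damped vibrations, absorbing media and alternating current networks; see [1, 14] and the references there. We write $\mathcal C$ for the class of matrices (1.1), of all sizes, in which both $W$ and $T$ are positive definite.

Many methods for (1.1) reduce it to real positive definite systems, a standard example being the MHSS method of Bai *et al.* [1]. Li and Ma [14] rotate the matrix,

$$e^{-\mathrm i\theta}A=H+\mathrm iK,\qquad H=\cos(\theta)W+\sin(\theta)T,\quad K=\cos(\theta)T-\sin(\theta)W,\tag{1.2}$$

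and use the Euler preconditioned single-step HSS (EP-SHSS) iteration

$$(\alpha I+H)x^{(k+1)}=(\alpha I-\mathrm iK)x^{(k)}+e^{-\mathrm i\theta}b.\tag{1.3}$$

With a suitable angle this converges for every matrix in $\mathcal C$. Thus $\mathcal C$ behaves like the positive definite class once a real solver of full size is available. It is natural to ask whether it also does so under local relaxation, from which smoothers and Schwarz methods are built.

For a Hermitian positive definite matrix, the Gauss–Seidel method converges by the theorem of Reich [19] and Ostrowski [16]. Every step lowers the energy, so the order of the steps affects only the speed. Rates are known for independent random orders [10, 11, 13], reshuffled sweeps [17] and Markov orders [21]. For non-Hermitian matrices, convergence has been proved under further assumptions, such as conditions on the splitting and the relaxation parameters [2], or a sufficiently fine coarse space [4]. The closest work we know is that of Frommer and Szyld [7], who treat randomized and greedy orders for $H$-matrices. Matrices in $\mathcal C$ need not be $H$-matrices, and for them the order can decide between convergence and divergence (Example 1).

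In this paper we classify all prescribed orders for which the block Gauss–Seidel method converges linearly on the whole of $\mathcal C$. Apart from the requirement that sweeps be completed at a positive rate, there is exactly one condition. Let $p(w)$ be a limiting frequency of the word $w$ in the order, and let $\tilde u$ be the word $u$ read backwards. Then the matrices

$$\big(p(\tilde u\,j\,v)\big)_{u,v}$$

must be symmetric positive semi-definite for every block index $j$. With three or more blocks this excludes cyclic sweeps, symmetric sweeps, all other orders of entropy zero, and random reshuffling. Among irreducible Markov orders it selects the reversible ones. The counterexamples have block sizes that depend on the order. For Markov orders we also prove the mean-square version of the criterion with blocks of size one.

The condition is the reflection positivity of Osterwalder and Schrader [15], in the lattice form of Fröhlich *et al.* [6]. We have not found it in the literature on iterative methods. We borrow the iterated Schwarz inequality from that theory. We also use the subharmonicity of Lyapunov exponents [5], a perturbation argument for a dominant direction in the spirit of Ruelle [20], and Griebel's description of subspace correction as Gauss–Seidel on a semi-definite system [9].

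Section 2 defines the method and the properties of orders. Section 3 proves convergence. Section 4 proves the converse and derives the classification and its consequences. Section 5 treats singular systems, Section 6 gives two examples, and Section 7 concludes.

## 2. The block Gauss–Seidel method and its orders

Fix $m\ge2$. A *spanning family* consists of complex matrices $V_1,\dots,V_m$ with $n$ rows and full column rank whose ranges together span $\mathbb C^n$. A partition of $\{1,\dots,n\}$ into $m$ non-empty blocks gives such a family, with $V_j$ formed by the columns of $I$ in block $j$. An *order* is a sequence $(j_k)_{k\ge1}$ in $\{1,\dots,m\}$ with $j_{k+1}\ne j_k$.

**Algorithm 2.1.** Given $x^{(0)}\in\mathbb C^n$, for $k=1,2,\dots$ put $j=j_k$ and compute

$$x^{(k)}=x^{(k-1)}+V_j(V_j^*AV_j)^{-1}V_j^*\big(b-Ax^{(k-1)}\big).\tag{2.1}$$

For a partition this is the block Gauss–Seidel method. For a general spanning family it is the multiplicative Schwarz method. Step $k$ multiplies the residual by $R_{j_k}$, where

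$$R_j=I-AV_j(V_j^*AV_j)^{-1}V_j^*$$

is a projection with range $\operatorname{null}(V_j^*)$. Since $R_j^2=R_j$, excluding immediate repetitions loses nothing. Set

$$\Gamma(A)=\limsup_{k\to\infty}\|R_{j_k}\cdots R_{j_1}\|^{1/k}.$$

For non-singular $A$, the method *converges linearly* if $\Gamma(A)<1$. If $\Gamma(A)>1$, then for some starting vector the error grows exponentially along a subsequence.

We call $A$ *$\phi$-sectorial* if, for some $\theta$, we have $e^{-\mathrm i\theta}A=H+\mathrm iK$ with Hermitian $H,K$ satisfying

$$H\succ0,\qquad-\tan(\phi)H\preceq K\preceq\tan(\phi)H.$$

All matrices $V_j^*AV_j$ are then non-singular.

**Remark 2.1.** Suppose that at least one of $W,T$ in (1.1) is positive definite. The extreme values $\psi_1\le\psi_2$ of $\arg(x^*Ax)$ then satisfy $\psi_2-\psi_1<\pi/2$. Hence $A$ is $\phi$-sectorial with $\theta=(\psi_1+\psi_2)/2$ and $\phi=(\psi_2-\psi_1)/2<\pi/4$. This $\theta$ is the angle chosen in [14, Theorem 3.2], and $\tan\phi$ is the convergence factor of (1.3) at $\alpha=0$. Algorithm 2.1 is unchanged when the system is multiplied by a non-zero scalar, so it does not need $\theta$.

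A word is *complete* if it contains all $m$ indices. Let $s(k)$ be the largest number of disjoint complete segments in $j_1\cdots j_k$. The order is *fair* if $\liminf s(k)/k>0$.

A *limit law* of an order is a system of limits

$$p(w)=\lim_{\nu\to\infty}\frac1{k_\nu}\#\{k\le k_\nu:\ \text{the word }w\text{ begins at position }k\},$$

taken for all words $w$ along one sequence $k_\nu\to\infty$. By a diagonal argument, every sequence $k_\nu\to\infty$ has a subsequence along which these limits exist. Each limit law is the law of a stationary random sequence $(J_k)_{k\in\mathbb Z}$ with $J_k\ne J_{k+1}$. We denote its expectation by $\mathbb E$.

Every limit law of a fair order gives positive weight to some complete word. Indeed, if $s(k)\ge ck$, then at least half of the $s(k)$ segments have length at most $2/c$.

A *cylinder function* $g(w_0,w_1,\dots)$ depends on finitely many indices. We write

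$$g^+=g(J_0,J_1,J_2,\dots),\qquad g^-=g(J_0,J_{-1},J_{-2},\dots).$$

**Definition 2.1.** A stationary law $p$ is *reflection positive* if $\mathbb E[\overline{g^+}g^-]$ is real and non-negative for every complex cylinder function $g$. An order is reflection positive if all its limit laws are.

Equivalently, for each $j$ and $r$ the matrix $(p(\tilde ujv))$, indexed by words $u,v$ of length $r$, is symmetric positive semi-definite.

## 3. Convergence properties for the non-singular case

Throughout this section $p$ is a reflection positive stationary law. For real cylinder functions put

$$\langle f,g\rangle=\mathbb E[f^+g^-],\qquad(Sg)(w_0,w_1,\dots)=g(w_1,w_2,\dots).$$

We begin with two standard lemmas.

**Lemma 3.1.** *Let $L$ be a linear operator that is symmetric for a symmetric positive semi-definite real bilinear form $(\cdot,\cdot)$. If $\limsup_k|(X,L^kX)|^{1/k}\le\varrho<\infty$, then $|(X,LX)|\le\varrho\,(X,X)$.*

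*Proof.* Put $a_\nu=|(X,L^{2^\nu}X)|$. The Schwarz inequality gives $a_\nu^2\le(X,X)a_{\nu+1}$. If $(X,X)=0$, then $a_0=0$. Otherwise normalize $(X,X)=1$. Then $a_0\le a_\nu^{2^{-\nu}}$, and we let $\nu\to\infty$. □

**Lemma 3.2.** *The forms $\langle f,g\rangle$ and $\langle f,g-Sg\rangle$ are symmetric and positive semi-definite. Moreover, $\langle f,Sg\rangle=\langle Sf,g\rangle$, $\mathbb Eg^+=\mathbb Eg^-$ and $\langle g,g\rangle\ge(\mathbb Eg^+)^2$.*

*Proof.* The sesquilinear form $\mathbb E[\overline{f^+}g^-]$ is non-negative on the diagonal, hence Hermitian. This proves the assertion about $\langle f,g\rangle$. Pairing $g$ with the constant $1$ and using the Schwarz inequality gives the last two assertions. Stationarity gives $\langle f,Sg\rangle=\langle Sf,g\rangle$. Since $\langle g,S^kg\rangle$ is bounded in $k$, Lemma 3.1 yields $\langle g,Sg\rangle\le\langle g,g\rangle$. □

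For a given spanning family, define the *mean-square factor*

$$\varrho_p(A)=\limsup_{k\to\infty}\big(\mathbb E\|R_{J_k}\cdots R_{J_1}\|^2\big)^{1/k}.$$

The next theorem compares it with the factor of the Hermitian matrix $H$, for the same family and the same law.

**Theorem 3.1.** *Let $p$ be reflection positive, and let $A$ be $\phi$-sectorial with $\phi<\pi/4$ and rotated Hermitian part $H$. Then, for every spanning family,*

$$1-\varrho_p(A)\ \ge\ \cos^2(\phi)\cos(2\phi)\,\big(1-\varrho_p(H)\big)\ \ge\ 0.\tag{3.1}$$

*Proof.* Replace $A$ by $e^{-\mathrm i\theta}H^{-1/2}AH^{-1/2}$ and $V_j$ by $H^{1/2}V_j$. This changes all $R_j$ by one similarity. We may therefore assume

$$A=I+\mathrm iK,\qquad\|K\|\le\tau=\tan\phi<1.$$

The residual matrices for $H=I$ are the orthogonal projections $\Pi_j$ onto $\operatorname{null}(V_j^*)$. In particular, $\varrho_p(H)\le1$. Put

$$C=A^{-1},\qquad c=\frac{1-\tau^2}{(1+\tau^2)^2}=\cos^2(\phi)\cos(2\phi),\qquad\lambda=1-c\big(1-\varrho_p(H)\big).$$

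*Step 1: a form on Hermitian matrices.* On the real space of Hermitian $n\times n$ matrices, $q(X,Y)=\operatorname{tr}(XCYC^*)$ is a real bilinear form, in general not symmetric. In an orthonormal eigenbasis of $K$, with eigenvalues $t_a$,

$$q(X,X)=\sum_{a,b}\frac{1+t_at_b}{(1+t_a^2)(1+t_b^2)}\,|X_{ab}|^2 .$$

Hence $c\|X\|_F^2\le q(X,X)\le\|X\|_F^2$.

For cylinder functions with Hermitian matrix values, set

$$\langle X,Y\rangle_0=\mathbb E\operatorname{tr}(X^+Y^-),\qquad\langle X,Y\rangle_q=\mathbb E\,q(X^+,Y^-).$$

Choose a Frobenius orthonormal basis that diagonalizes the symmetric part of $q$, with eigenvalues $q_\beta\in[c,1]$. Let $g_\beta$ be the real coordinates of $X$ in this basis. The two scalar forms in Lemma 3.2 are symmetric, so the antisymmetric part of $q$ cancels, and

$$\langle X,X\rangle_q=\sum_\beta q_\beta\langle g_\beta,g_\beta\rangle,\qquad\langle X,X-SX\rangle_q=\sum_\beta q_\beta\langle g_\beta,g_\beta-Sg_\beta\rangle .$$

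The same identities hold for $\langle\cdot,\cdot\rangle_0$ with $q_\beta=1$. All terms are non-negative by Lemma 3.2. Therefore

$$c\,\|\mathbb EX^+\|_F^2\le\langle X,X\rangle_q\le\langle X,X\rangle_0,\qquad\langle X,X-SX\rangle_q\ge c\,\langle X,X-SX\rangle_0.\tag{3.2}$$

*Step 2: comparison with the Hermitian problem.* Call $X$ *admissible* if $X=\Pi_{w_0}X\Pi_{w_0}$ at every argument $(w_0,w_1,\dots)$. On admissible functions define $LX=\Pi_{w_0}(SX)\Pi_{w_0}$. For admissible $X,Y$ we have

$$\langle X,LY\rangle_0=\langle X,SY\rangle_0=\langle SX,Y\rangle_0=\langle LX,Y\rangle_0 .$$

Moreover, $(L^kX)^-=P(S^kX)^-P^*$ with $P=\Pi_{J_0}\Pi_{J_{-1}}\cdots\Pi_{J_{1-k}}$. By stationarity, $|\langle X,L^kX\rangle_0|$ is at most a constant times $\mathbb E\|\Pi_{J_k}\cdots\Pi_{J_1}\|^2$. Lemma 3.1 gives $\langle X,SX\rangle_0\le\varrho_p(H)\langle X,X\rangle_0$. Together with (3.2), this yields $\langle X,SX\rangle_q\le\lambda\langle X,X\rangle_q$. Thus, for admissible $X$ and $z>0$ with $z\lambda<1$,

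$$\langle X,X-zSX\rangle_q\ge c(1-z\lambda)\,\|\mathbb EX^+\|_F^2.\tag{3.3}$$

*Step 3: the second moments.* The functions

$$Y_k=(R_{w_0}\cdots R_{w_k})(R_{w_0}\cdots R_{w_k})^*,\qquad k\ge0,$$

are admissible and positive semi-definite, and $Y_{k+1}=R_{w_0}(SY_k)R_{w_0}^*$. Since $\Pi_jV_j=0$, we have $\Pi_jCR_j=\Pi_jC$. Hence, for admissible $X$,

$$\langle X,Y_{k+1}\rangle_q=\langle X,SY_k\rangle_q,\qquad\langle X,Y_0\rangle_q=\mathbb E\operatorname{tr}(X^+CC^*).$$

Take $X=\sum_{k=0}^Nz^kY_k$. The form $q$ is non-negative on pairs of positive semi-definite matrices, and $\|C\|\le1$. The sum therefore telescopes to

$$\langle X,X-zSX\rangle_q=\langle X,Y_0\rangle_q-z^{N+1}\langle X,Y_{N+1}\rangle_q\le\operatorname{tr}\mathbb EX^+ .$$

Combine this with (3.3), the inequality $(\operatorname{tr}M)^2\le n\|M\|_F^2$ and the identity $\mathbb EX^+=\mathbb EX^-$. Letting $N\to\infty$, we obtain

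$$\sum_{k\ge1}z^{k-1}\,\mathbb E\|R_{J_k}\cdots R_{J_1}\|_F^2\le\frac{n}{c(1-z\lambda)} .$$

This holds whenever $z\lambda<1$, so $\varrho_p(A)\le\lambda$. □

For a general law, $\varrho_p(H)$ may equal $1$. Nevertheless, the bound $\varrho_p(A)\le1$ is enough to obtain linear convergence along an individual order.

**Theorem 3.2.** *Let the order be fair and reflection positive. Then $\Gamma(A)<1$ for every $\phi$-sectorial matrix with $\phi<\pi/4$ and every spanning family.*

*Proof.* Normalize $A=I+\mathrm iK$ as above, with $\|K\|\le\tau$ and $0<\tau<1$. Choose $k_\nu$ along which the upper limit defining $\Gamma(A)$ is attained and the frequencies converge to a law $p$.

For $|\zeta|<1/\tau$, the numerical range of $I+\zeta K$ lies in the segment joining $1-\zeta\tau$ and $1+\zeta\tau$. Since

$$\operatorname{Re}\big[(1+\zeta\tau)\overline{(1-\zeta\tau)}\big]=1-|\zeta|^2\tau^2>0,$$

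this segment subtends an angle smaller than $\pi/2$ at the origin. Thus Theorem 3.1 applies to $I+\zeta K$, and its residual matrices $R_j(\zeta)$ are holomorphic in this disc. The functions

$$u_N(\zeta)=\frac1N\,\mathbb E\log\|R_{J_N}(\zeta)\cdots R_{J_1}(\zeta)\|$$

are subharmonic or identically $-\infty$. They decrease along $N=1,2,4,\dots$, by stationarity and submultiplicativity. Their limit $u$ is again subharmonic or identically $-\infty$; see [18, Chapter 2]. Jensen's inequality and Theorem 3.1 give $u\le0$.

At $\zeta=0$ the residual matrices are the orthogonal projections $\Pi_j$, whose ranges have trivial intersection. Their product along any complete word has norm less than one. Some complete word has positive weight, so $u(0)<0$. The maximum principle now gives $u(\mathrm i)<0$.

Choose $N$ with $u_N(\mathrm i)<0$. For words of length $N$, put

$$f(w)=\max\{\log\|R_{w_N}\cdots R_{w_1}\|,\,-M\},$$

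with $M$ so large that $\sum_wp(w)f(w)<0$. Cut $j_1\cdots j_k$ into words of length $N$, using each of the $N$ possible offsets, and average the resulting bounds. This gives

$$\log\|R_{j_k}\cdots R_{j_1}\|\le\frac1N\sum_{t=1}^kf(j_t\cdots j_{t+N-1})+O(1).$$

Dividing by $k=k_\nu$, we obtain $\log\Gamma(A)\le N^{-1}\sum_wp(w)f(w)<0$. □

## 4. Divergence and the classification of orders

A matrix $W_1+\mathrm iT_1$ with complex Hermitian positive definite $W_1,T_1$ is called *accretive–dissipative*. Given such a matrix $G=(G_{jl})_{j,l=1}^m$ in block form, consider the recursion

$$G_{j_kj_k}y_k=G_{j_kj_{k-1}}y_{k-1},\qquad k\ge2.\tag{4.1}$$

We say that (4.1) *grows* if it has a solution with $\limsup\|y_k\|^{1/k}>1$. The first lemma converts such growth into divergence within $\mathcal C$. It uses the Remez inequality [3, Theorem 5.1.1] in the following form. If $P$ is a real polynomial of degree at most $k$ and $E\subset[0,1]$ has measure at least $1-\delta$, where $0<\delta<1$, then

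$$|P(1)|\le\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^k\sup_E|P|.\tag{4.2}$$

Applying it to $\operatorname{Re}(u^*P(t)v)$ extends it to the norm of a matrix polynomial.

**Lemma 4.1.** *For each accretive–dissipative block matrix $G$ there are matrices $A_t\in\mathcal C$, $0<t<1$, affine in $t$ and with a common partition into $m$ blocks, that have the following property. For every order for which (4.1) grows, $\Gamma(A_t)>1$ on a set of $t$ of positive measure.*

*Proof.* Write $G=W_1+\mathrm iT_1$. The matrix

$$M=\mathrm iG^{-1}=G^{-1}T_1G^{-*}+\mathrm iG^{-1}W_1G^{-*}$$

is accretive–dissipative. Let $N_j$ consist of the columns of $I$ in block $j$, and let $V_j$ consist of all the other columns. The $V_j$ form a spanning family. The corresponding residual matrices $R_j$ of $M$ have range $\operatorname{range}(N_j)$ and satisfy $N_j^*GR_j=N_j^*G$. Hence

$$R_jN_l=N_jG_{jj}^{-1}G_{jl}.$$

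Growth of (4.1) therefore implies $\Gamma(M)>1$.

Put $\mathcal V=[V_1,\dots,V_m]$ and $\mathcal A=\mathcal V^*M\mathcal V$, with its natural partition. The block Gauss–Seidel residual matrices $\mathcal R_j$ of $\mathcal A$ satisfy $\mathcal R_j\mathcal V^*=\mathcal V^*R_j$. Since $\mathcal V^*$ is injective, $\Gamma(\mathcal A)>1$.

The block diagonal part $\mathcal D$ of $\mathcal A$ is accretive–dissipative, and therefore so is $\mathcal A_t=t\mathcal A+(1-t)\mathcal D$ for $0<t<1$. Its diagonal blocks do not depend on $t$. Thus the product $P_k(t)$ of its first $k$ residual matrices is a polynomial of degree at most $k$.

Suppose that $\Gamma(\mathcal A_t)\le1$ for almost every $t$. Given $\eta>0$ and $0<\delta<1$, there is then a constant $B$ such that the set

$$\{t:\ \|P_k(t)\|\le Be^{\eta k}\ \text{for all }k\}$$

has measure at least $1-\delta$. By (4.2), $\Gamma(\mathcal A)\le e^\eta(1+\sqrt\delta)/(1-\sqrt\delta)$. Letting $\eta,\delta\to0$ gives a contradiction.

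Finally, for a Hermitian matrix $X=X_1+\mathrm iX_2$ with real $X_1,X_2$, put

$$X^\sharp=\begin{bmatrix}X_1&-X_2\\X_2&X_1\end{bmatrix}.$$

This matrix is real symmetric, and it is positive definite if $X$ is. It maps $(v,-\mathrm iv)$ to $(Xv,-\mathrm iXv)$. Write $\mathcal A_t=\mathcal W_t+\mathrm i\mathcal T_t$ with Hermitian $\mathcal W_t,\mathcal T_t$, and define $A_t=\mathcal W_t^\sharp+\mathrm i\mathcal T_t^\sharp\in\mathcal C$. Let its $j$th block be the union of the two copies of block $j$. On the invariant subspace of vectors $(v,-\mathrm iv)$, its residual matrices act as those of $\mathcal A_t$. Hence $\Gamma(A_t)\ge\Gamma(\mathcal A_t)$. □

The next lemma is the main construction. The matrix records the last few indices of the order in its coordinates, and a small perturbation converts a failure of reflection positivity into growth.

**Lemma 4.2.** *Let $p$ be a stationary law without immediate repetitions that is not reflection positive. There is an accretive–dissipative block matrix $G$ such that (4.1) grows for every order having $p$ as a limit law.*

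*Proof.* The quantity in Definition 2.1 splits according to the value of $J_0$. Hence there are $r\ge1$, an index $j_*$ and a function $g(w_0,\dots,w_r)$, vanishing unless $w_0=j_*$, such that

$$\beta=\mathbb E[\overline{g^+}g^-]\notin[0,\infty).$$

Replacing $g$ by $\bar g$ conjugates $\beta$. We may thus choose $g$ and $\sigma\in\{1,\mathrm i\}$ with

$$\operatorname{Im}(\sigma\beta)<0.\tag{4.3}$$

*Step 1: the coordinates and a functional.* Index the coordinates by the words $(w_0,\dots,w_d)$, $0\le d\le r$, without immediate repetitions. Block $j$ consists of the words with $w_0=j$. Call the one-letter words *roots*. Write a vector in block $j$ as $y=(a,\eta)$, where $a=[y]_0$ is its root component.

Let $F$ be a matrix with $\|F-I\|<1/3$, and let $\hat F_{jl}$ be $F_{jl}$ with the root row and column removed. For vectors $y_k=(1,\eta_k)$ in block $J_k$, impose the condition that

$$d_k=F_{J_kJ_k}y_k-F_{J_kJ_{k-1}}y_{k-1}\quad\text{vanishes outside its root component.}\tag{4.4}$$

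This is an affine recursion for $\eta_k$. Its linear part $\hat F_{jj}^{-1}\hat F_{jl}$, with $j\ne l$, has norm at most $1/2$. It therefore has a unique bounded solution on $\mathbb Z$, of the form

$$y_k=Y_F(J_k,J_{k-1},\dots).$$

The solution is given by a uniformly convergent series. Consequently $Y_F$ and

$$\kappa(F)=\mathbb E\,[d_0]_0$$

depend holomorphically on $F$, and they are real when $F$ is real.

*Step 2: the derivative of $\kappa$.* Let $F^0$ be real symmetric with $\|F^0-I\|<1/3$, and let $\ell$ be a vector supported in block $j_*$. Put

$$h(w_0,w_1,\dots)=\mathbf 1[w_0=j_*]\;\ell^*Y_{F^0}(w_0,w_1,\dots).$$

We claim that

$$\frac{d}{dt}\,\kappa(F^0+t\ell\ell^*)\Big|_{t=0}=\mathbb E[\overline{h^+}h^-].\tag{4.5}$$

Let $\tilde y_k=Y_{F^0}(J_k,J_{k+1},\dots)$ be the real solution of (4.4) for $F^0$ in reversed time. Its root component is $1$. So, for every $F$, we have $\kappa(F)=\mathbb E[\tilde y_0^{\mathsf T}d_0]$.

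Differentiate this identity along $F=F^0+t\ell\ell^*$, and denote the derivative of $y_k$ by $\dot y_k$. Since $\ell\ell^*$ lies in one diagonal block and $J_0\ne J_{-1}$, the result is

$$\mathbb E[\overline{h^+}h^-]+\mathbb E\big[\tilde y_0^{\mathsf T}\big(F^0_{J_0J_0}\dot y_0-F^0_{J_0J_{-1}}\dot y_{-1}\big)\big].$$

By stationarity and the symmetry of $F^0$, the second term equals

$$\mathbb E\big[\big(F^0_{J_0J_0}\tilde y_0-F^0_{J_0J_1}\tilde y_1\big)^{\mathsf T}\dot y_0\big].$$

The first vector in this product has only a root component, while $\dot y_0$ has none. The term is therefore zero, and (4.5) follows.

*Step 3: the choice of $F$.* Join each word $(w_0,\dots,w_d)$ with $d\ge1$ to $(w_1,\dots,w_d)$. This gives a forest with degrees at most $m$, whose adjacency matrix $B$ has zero diagonal blocks. Take $F^0=I+\varepsilon B$ with small $\varepsilon>0$.

For a non-root word $w$ in block $J_k$, condition (4.4) reads

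$$y_k(w)=\varepsilon\sum_{v\in\text{block }J_{k-1}}B_{wv}\,y_{k-1}(v).$$

Thus $y_0(w)$ is a sum over the walks from $w$ that stop on first reaching a root and visit the blocks $J_0,J_{-1},\dots$ in turn. A walk of length $d$ has weight $\varepsilon^d$, and there are at most $m^d$ such walks.

If $w=(w_0,\dots,w_r)$, the unique shortest walk to a root has length $r$ and visits the blocks $w_0,\dots,w_r$. Hence, uniformly in the sequence,

$$\varepsilon^{-r}y_0(w)=\mathbf 1\big[w=(J_0,\dots,J_{-r})\big]+O(\varepsilon).$$

Set $\ell(w)=\varepsilon^{-r}\overline{g(w)}$ on words of length $r+1$, and $\ell(w)=0$ otherwise. Then $h=g+O(\varepsilon)$ uniformly on sequences without immediate repetitions. By (4.3), we can fix $\varepsilon$ so that $\operatorname{Im}\big(\sigma\,\mathbb E[\overline{h^+}h^-]\big)<0$.

Since $\kappa(F^0)$ is real, (4.5) gives $\operatorname{Im}\kappa(F^0+t\sigma\ell\ell^*)<0$ for small $t>0$. Fix such a $t$, and then a sufficiently small $t'>0$. The matrix

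$$F=F^0+t\sigma\ell\ell^*+\mathrm it'I$$

is accretive–dissipative and satisfies $\|F-I\|<1/3$ and $\operatorname{Im}\kappa(F)<0$.

*Step 4: growth.* Let $e$ be the indicator vector of all the roots. For $\delta>0$, the matrix

$$G=F+\frac{\mathrm i}{\delta}\,ee^{\mathsf T}$$

is accretive–dissipative. Take an order with limit law $p$ along $k_\nu$. With $j=j_k$, $l=j_{k-1}$ and $a_k=[y_k]_0$, recursion (4.1) says that $F_{jj}y_k-F_{jl}y_{k-1}$ vanishes outside its root component and that

$$a_k-a_{k-1}=\mathrm i\delta\,[F_{jj}y_k-F_{jl}y_{k-1}]_0.\tag{4.6}$$

These equations remain uniquely solvable at $\delta=0$. They define $y_k=M_{jl}(\delta)y_{k-1}$, where $M_{jl}(\delta)=M_{jl}(0)+O(\delta)$.

Start with $y_1=(1,0)$. Let $y_k^0=(1,\eta_k^0)$ be the bounded solution for $\delta=0$, which obeys the recursion of Step 1. Put $\Delta_k=\|y_k/a_k-y_k^0\|$. If $\Delta_{k-1}\le1$ and $\delta$ is small, then

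$$a_k/a_{k-1}=1+O(\delta),\qquad\Delta_k\le\tfrac12\Delta_{k-1}+C_1\delta .$$

Here and below the constants depend only on $F$. By induction, $a_k\ne0$ and $\Delta_k\le2C_1\delta$ for all $k$. Dividing (4.6) by $a_{k-1}$ now gives

$$\log|a_k/a_{k-1}|=-\delta\operatorname{Im}\chi_k+O(\delta^2),\qquad\chi_k=[F_{jj}y_k^0-F_{jl}y_{k-1}^0]_0 .$$

The recursion of Step 1 contracts by the factor $1/2$. Hence, for $k>N$, the number $\chi_k$ is within $O(2^{-N})$ of a fixed function of the last $N$ indices. The same function approximates $[d_0]_0$. The averages of $\chi_k$ up to $k_\nu$ therefore tend to $\kappa(F)$, and

$$\liminf_{\nu\to\infty}\frac{\log|a_{k_\nu}|}{k_\nu}\ge-\delta\operatorname{Im}\kappa(F)-C_2\delta^2 .$$

The right side is positive for small $\delta$, and the choice of $\delta$ does not depend on the order. □

We can now state the main result.

**Theorem 4.1.** *For any order on $m\ge2$ blocks, the following are equivalent.*

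1. *The block Gauss–Seidel method converges linearly for every $A\in\mathcal C$ and every partition into $m$ blocks.*
2. *The order is fair and reflection positive.*
3. *Algorithm 2.1 converges linearly for every $\phi$-sectorial matrix with $\phi<\pi/4$ and every spanning family of $m$ members.*

*If the order is not reflection positive, then $\Gamma(A)>1$ for some $A\in\mathcal C$ and some partition into $m$ blocks.*

*Proof.* Theorem 3.2 shows that 2 implies 3, and Remark 2.1 shows that 3 implies 1. Lemmas 4.1 and 4.2 prove the last assertion. It remains to show that 1 implies fairness.

Take $m$ blocks of size one, and let $A$ be $1+\mathrm i$ times the $m\times m$ matrix with diagonal entries $1$ and off-diagonal entries $-1/m$. Then $A\in\mathcal C$. A step replaces one entry of the error by $1/m$ times the sum of the others.

Start with the error $\mathbf 1=(1,\dots,1)^{\mathsf T}$. All entries stay positive. During a segment that omits some index, that entry is unchanged, so the smallest entry decreases by at most a factor $m$.

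Cut $j_1\cdots j_k$ greedily into shortest complete segments and a remainder, and split the last letter off each complete segment. This gives at most $2s(k)+1$ incomplete segments. Every entry of the error is therefore at least $m^{-2s(k)-1}$ after $k$ steps. If the order is not fair, it follows that $\Gamma(A)\ge1$. □

**Remark 4.1.** A real block diagonal congruence diagonalizes all pairs $(W_{jj},T_{jj})$ simultaneously and changes the iteration by a similarity. The counterexample may thus be taken to have diagonal matrices as its diagonal blocks. Hence Theorem 4.1 also classifies the orders of the colours in the point Gauss–Seidel method with $m$ colours.

For random orders, one matrix serves for almost all realizations.

**Corollary 4.1.** *Let the order be a stationary ergodic random sequence with law $p$, in which every index has positive probability.*

1. *If $p$ is reflection positive, almost every realization converges linearly for all $A\in\mathcal C$ and all partitions simultaneously.*
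2. *Otherwise there is one partitioned matrix $A\in\mathcal C$ with $\Gamma(A)>1$ almost surely.*

*For an irreducible Markov chain, the first case occurs if and only if the chain is reversible.*

*Proof.* By the ergodic theorem, almost every realization is fair and has $p$ as its only limit law. Theorem 4.1 gives assertion 1.

For assertion 2, the family $A_t$ obtained from Lemmas 4.1 and 4.2 depends only on $p$. By Fubini's theorem, there is a $t$ for which $\Gamma(A_t)>1$ with positive probability. The growth rate of a stationary ergodic product of bounded matrices is almost surely constant [8], so this probability is one.

For a reversible chain, the past and the future are independent and identically distributed given $J_0$. Hence

$$\mathbb E[\overline{g^+}g^-]=\mathbb E\big|\mathbb E[g^+\mid J_0]\big|^2\ge0 .$$

Conversely, reflection positivity gives $p(jl)=p(lj)$ by Lemma 3.2, which is detailed balance. □

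Deleting immediate repetitions from a Markov chain gives its jump chain, which is reversible exactly when the original chain is. Sampling the blocks with replacement thus falls under the first case. The next corollary shows that sampling without replacement does not.

**Corollary 4.2.** *Let $m\ge3$.*

1. *If a fair order has a limit law of entropy zero, then $\Gamma(A)>1$ for some partitioned $A\in\mathcal C$. This includes every periodic order containing all the blocks, in particular cyclic and symmetric sweeps.*
2. *If each sweep uses an independent uniformly random permutation of the blocks, then $\Gamma(A)>1$ almost surely for some partitioned $A\in\mathcal C$.*

*Proof.* 1. Suppose that $p$ has entropy zero and is reflection positive. Zero entropy means that $J_1=\psi(J_0,J_{-1},\dots)$ almost surely, for some measurable $\psi$. By Lemma 3.2 the law is invariant under time reversal, so also $J_{-1}=\psi(J_0,J_1,\dots)$.

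Reflection positivity extends to bounded measurable functions by approximation in $L^2$. For an index $j$, take

$$g=\mathbf 1[w_1=j]-\mathbf 1[\psi(w_0,w_1,\dots)=j].$$

Then $g^+=\mathbf 1[J_1=j]-\mathbf 1[J_{-1}=j]=-g^-$, which forces $g^+=0$ almost surely. Thus $J_1=J_{-1}$ almost surely, and every word of positive weight contains at most two indices. This contradicts fairness. Theorem 4.1 now applies.

2. Under reflection positivity, the Schwarz inequality for the functions $\mathbf 1[w_0=j,\,w_1=l]$ and $\mathbf 1[w_0=j]$ gives $p(ljl)\,p(j)\ge p(jl)^2$. Summing over $l\ne j$ and then over $j$, we obtain the necessary condition

$$\mathbb P(J_{-1}=J_1)\ge\frac1{m-1}.\tag{4.7}$$

By the law of large numbers, the reshuffled order with repetitions deleted almost surely has a single, non-random limit law. It makes $m-1/m$ steps per sweep on average.

A word $ljl$ can only be centred at the junction of two sweeps. Suppose that one sweep ends with $b,a$ and the next begins with $c,d$. If $c=a$, such a word occurs when $d=b$. If $c\ne a$, one occurs when $c=b$ and one when $d=a$. The expected number per junction is $\frac1{m(m-1)}+\frac2m$. Therefore

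$$\mathbb P(J_{-1}=J_1)=\frac{2m-1}{(m-1)(m^2-1)}<\frac1{m-1},$$

and (4.7) fails. The Fubini argument of Corollary 4.1, applied to the independent sweep matrices, completes the proof. □

For Markov orders and mean-square convergence, blocks of size one already detect irreversibility.

**Theorem 4.2.** *Let the point Gauss–Seidel method follow a stationary irreducible Markov chain on $\{1,\dots,n\}$, with law $p$. If the chain is reversible, then $\varrho_p(A)<1$ for every $n\times n$ matrix in $\mathcal C$. Otherwise $\varrho_p(A)>1$ for some such matrix.*

*Proof.* There is an $N$ such that, from every state, the next $N$ indices form a complete word with positive probability. The product of the orthogonal projections $\Pi_j$ along such a word has norm less than one. The Markov property gives $\varrho_p(H)<1$, and Theorem 3.1 proves the first assertion.

Now let the chain be irreversible, with transition probabilities $P_{lj}$ and stationary distribution $\pi$. The real bilinear form

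$$\Lambda(u,v)=\sum_{l,j}\pi_lP_{lj}\,u_j(v_j-v_l)$$

vanishes if either argument is constant, is positive definite modulo constants, and is not symmetric. Hence there is a real $n\times2$ matrix $Z$, with rows $z_j^{\mathsf T}$, such that

$$\sum_{l,j}\pi_lP_{lj}\,z_j(z_j-z_l)^{\mathsf T}=\begin{bmatrix}1&\xi\\-\xi&1\end{bmatrix},\qquad\xi\ne0.\tag{4.8}$$

In particular, $\mathbf 1$ and the two columns of $Z$ are linearly independent.

Put $A=\mathbf 1\mathbf 1^{\mathsf T}+\mathrm i\varepsilon ZZ^{\mathsf T}$. Relaxing index $j$ multiplies the error $f$ by $Q_j=I-V_jV_j^{\mathsf T}A/A_{jj}$. The means $f_j=\mathbb E\big[f^{(k)}\mathbf 1[J_k=j]\big]$ evolve under the operator

$$\mathcal M(A):\ (f_l)_l\mapsto\Big(Q_j\sum_lP_{lj}f_l\Big)_j .$$

The subspace on which $(Af_l)_l=0$ for every $l$ is invariant. The map $y_l=Z^{\mathsf T}f_l$ sends it onto $(\mathbb C^2)^n$, and the induced operator is

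$$(y_l)_l\mapsto\Big(\sum_lP_{lj}\Big[I-\frac{\mathrm i\varepsilon\,z_j(z_j-z_l)^{\mathsf T}}{1+\mathrm i\varepsilon\|z_j\|^2}\Big]y_l\Big)_j .$$

At $\varepsilon=0$ this operator has the semisimple double eigenvalue $1$. Its right eigenvectors are $(\pi_ly)_l$, and its left eigenvectors are the components of $\sum_jy_j$. First-order perturbation theory [12, Section II.2] and (4.8) give the eigenvalues

$$1-\mathrm i\varepsilon\pm\varepsilon\xi+o(\varepsilon).$$

One of them has modulus greater than one for small $\varepsilon>0$. Thus $\mathcal M(A)$ has spectral radius greater than one. By continuity, the same holds for $A+\eta(1+\mathrm i)I\in\mathcal C$ with small $\eta>0$.

For this matrix the means grow exponentially from some initial state and some initial error. Every state has positive stationary probability, so its mean-square factor exceeds one. □

## 5. Semi-convergence for the singular case

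We reduce the singular problem to the orthogonal complement of the common null space, as in [14, Section 4]. The resulting subspaces may overlap, which Theorem 3.2 allows.

**Theorem 5.1.** *Let $W,T$ be real symmetric positive semi-definite, with one of $\operatorname{null}(W)$ and $\operatorname{null}(T)$ contained in the other. Suppose that the diagonal blocks of $A=W+\mathrm iT$ are non-singular and that $b\in\operatorname{range}(A)$. Then, for every fair and reflection positive order and every starting vector, the block Gauss–Seidel iterates converge linearly to a solution of (1.1).*

*Proof.* Let the columns of the real matrix $U$ be an orthonormal basis of $\operatorname{range}(W+T)$. Then $A=U\hat AU^{\mathsf T}$, where $\hat A=\hat W+\mathrm i\hat T$ has positive semi-definite parts. Since the null spaces are nested, one of these parts is positive definite. By Remark 2.1, $\hat A$ is $\phi$-sectorial with $\phi<\pi/4$.

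The matrices $\hat V_j=U^{\mathsf T}V_j$ have full column rank, because $\hat V_j^*\hat A\hat V_j=V_j^*AV_j$ is non-singular. They form a spanning family. Each residual has the form $U\hat r^{(k)}$, and $\hat r^{(k)}$ obeys the residual recursion for $\hat A$ and the $\hat V_j$.

By Theorem 3.2, the residuals decay geometrically. By (2.1), so do the increments $x^{(k)}-x^{(k-1)}$. The iterates therefore converge linearly, and their limit has zero residual. □

**Remark 5.1.** The null spaces coincide when $W$ and $T$ are Laplacians of connected graphs with positive weights on the same vertex set. This is the situation in [14, Example 3].

## 6. Examples

Both examples are evaluated in closed form.

**Example 1.** (Dependence on the order) Let $n=m=3$ and

$$W=I+5\,\mathbf 1\mathbf 1^{\mathsf T},\qquad T=4I-\mathbf 1\mathbf 1^{\mathsf T}.$$

Their eigenvalues are $1,1,16$ and $4,4,1$, so $A\in\mathcal C$. A step replaces one error entry by $-\omega$ times the sum of the other two, where

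$$\omega=\frac{5-\mathrm i}{6+3\mathrm i}=\frac{9-7\mathrm i}{15}.$$

In the cyclic order, the successively computed entries satisfy $f_k=-\omega(f_{k-1}+f_{k-2})$. The polynomial $z^2+\omega z+\omega$ has the root $z\approx-0.091+1.013\,\mathrm i$, of modulus about $1.017$. The method diverges.

Now choose the next index uniformly from the two indices not just relaxed. Let $u,v$ be the corresponding error entries, and put $a=\mathbb E(|u|^2+|v|^2)$ and $d=\mathbb E|u+v|^2$. One step gives

$$a'=\tfrac12a+|\omega|^2d,\qquad d'=a'-\operatorname{Re}(\omega)\,d .$$

The mean-square factor is the larger root of $\lambda^2-\frac{43}{90}\lambda-\frac3{10}$, which is about $0.836$.

**Example 2.** (Sharpness of the sector) Let

$$A=\begin{bmatrix}1&\mathrm i\tau\\ \mathrm i\tau&1\end{bmatrix},\qquad\tau=\tan\phi .$$

For $m=2$ the indices must alternate, and each step multiplies the error by $\tau$ in modulus. Thus $\varrho_p(A)=\tau^2$, whereas $H=I$ has $\varrho_p(H)=0$. Since $1-\tau^2=\cos(2\phi)/\cos^2(\phi)$, the constant in (3.1) is within a factor $\cos^{-4}(\phi)<4$ of the best possible one.

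For $\tau\ge1$, no order converges on $A\oplus I_{m-2}$. Hence the bound $\phi<\pi/4$ in Theorem 4.1 cannot be relaxed. At $\tau=1$,

$$(1+\mathrm i)A=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}+\mathrm i\begin{bmatrix}1&1\\1&1\end{bmatrix}$$

has positive semi-definite parts whose null spaces are not nested. That hypothesis therefore cannot be dropped from Theorem 5.1.

## 7. Conclusions

For complex symmetric matrices with positive definite real and imaginary parts, the prescribed orders that guarantee linear convergence of the block Gauss–Seidel method are exactly the fair, reflection positive ones. With three or more blocks, such orders must have limit laws of positive entropy, and they must return sufficiently often to the block just left. For stationary reflection positive orders, the mean-square gap is at least $\cos^2(\phi)\cos(2\phi)$ times that of the real matrix used in the EP-SHSS method.

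The classification concerns exact local solves, arbitrary block sizes, and orders that do not depend on the iterates. For the point method at a fixed matrix size, we have settled only mean-square convergence under Markov orders.
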